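# The Retention Exponent: Equilibrium Selection by the Stochastic Response Dynamic in Smooth Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which equilibrium is selected by the stochastic response dynamic, the learning process in which a player draws a random action and adopts it with a binary logit probability. We study smooth games in which payoffs are strongly concave in own action, best responses are interior, and all action sets have the same dimension $d\ge 2$. For an open and dense set of these games, we attach to each equilibrium a finite number $\kappa\ge0$, its *retention exponent*. The exponent depends on the payoffs only through their second derivatives at the equilibrium. It is positive exactly when the equilibrium is stable for the linearized noiseless process.

If some equilibrium is stable, then as the noise $T$ vanishes the stationary distribution concentrates on exactly the equilibria with the largest exponent $\kappa^*$. A stable equilibrium with exponent $\kappa$ receives mass of order $T^{(\kappa^*-\kappa)/2}$, and annealing finds the selected equilibria with a polynomial schedule. As a consequence, potential maximization is not robust for this dynamic. Given a potential game in our class with nondegenerate equilibria, and any local maximum of its potential, there are open sets of arbitrarily small smooth perturbations in which the dynamic selects an equilibrium next to that local maximum.

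## 1 Introduction

The standard way to choose among the equilibria of a game is to add noise to a learning process and let the noise vanish [13, 16]. Under logit noise of size $T$, leaving an equilibrium requires mistakes whose probability is exponentially small in $1/T$. The selected equilibrium is found by comparing the costs of these mistakes. In a potential game the comparison selects the maximizer of the potential [4, 15].

This approach is hard to carry over to the continuous games used in industrial organization. Gandhi [10] proposed the *stochastic response dynamic* for such games, with equilibrium selection as a principal motivation. It is a noisy form of the better-reply dynamic of Friedman and Mezzetti [9], and a continuous form of binary log-linear learning [15]. Gandhi reads a game as a system of conditional densities. When these densities are compatible, which means that the game has an exact potential $\Phi$, the stationary density is proportional to $e^{\Phi/T}$ and the selection is clear. Compatibility is exceptional, however, and without it his analysis does not say which equilibrium is chosen.

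This paper gives an answer for smooth games with strongly concave own payoffs, interior best responses, and actions of a common dimension $d\ge2$. In an open and dense set of these games there are no payoff barriers to compare. From any state other than an equilibrium, however close to one, single player improvements lead to every equilibrium. Noise is needed only to displace play by about $\sqrt T$. After that, an unlikely run of improvements can carry play away. Near a stable equilibrium such a run has probability of order $T^{\kappa/2}$, where $\kappa$ is determined by the quadratic approximation of the game.

Our main theorem says that, provided one equilibrium is stable, the dynamic selects the equilibria with the largest $\kappa$. The rule is local: within our open and dense set, the ranking of two equilibria does not depend on the payoffs between them. It is also unaffected by the units in which each player's payoff is measured. It leads to a counterpart of Hajek's cooling theorem [11] in which polynomial schedules replace logarithmic ones.

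The rule does not reduce to potential maximization in games close to a potential game. For logit response in finite games, Candogan, Ozdaglar and Parrilo [5] show that the stochastically stable states nearly maximize any nearby potential, with an error bound proportional to the number of action profiles. In our setting, any local maximum of a potential with nondegenerate critical points can be selected after an arbitrarily small smooth perturbation. Unlike Bergin and Lipman [3], we obtain this conclusion while holding the noise model fixed.

Several ideas come from earlier work. Defining a power law by the root of a moment growth rate goes back to Kesten [14]. Homogeneous eigenfunctions are used as test functions for diffusions by Baxendale and Stroock [2]. The closest probabilistic work is that of Freidlin and Koralov [8], who obtain power-law metastability for perturbed diffusions with invariant surfaces. These results do not cover our process, which jumps along one player's coordinates at a time, at state-dependent rates that vanish at equilibrium. On the game theoretic side, Ewerhart [7] uses small improvement cycles near an equilibrium to rule out ordinal potentials. Johnston, Savery, Scott and Tarbush [12] study finite games in which every non-equilibrium state leads to every pure equilibrium.

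Section 2 describes the games and the dynamic. Section 3 defines the retention exponent, and Section 4 relates it to the time spent near an equilibrium. Section 5 proves that our connectedness condition is generic and then proves the main theorem. Section 6 treats annealing, and Section 7 treats potential games.

## 2 Smooth Games and the Stochastic Response Dynamic

### 2.1 The Class of Games

There are $n\ge2$ players. Each action set $A_i\subset\mathbb R^d$ is a closed bounded rectangle with nonempty interior and volume $|A_i|$. The state space is $A=\prod_iA_i\subset\mathbb R^N$, where $N=nd$. We allow $d=1$ except where $d\ge2$ is stated.

Fix $r\in\{3,4,\dots,\infty\}$. Let $\mathcal S$ be the set of $C^r$ payoff profiles $u=(u_1,\dots,u_n)$ such that each $u_i$ has a negative definite Hessian in own action throughout $A$, and every best response is interior. The set $\mathcal S$ is open in the $C^r$ topology, which we use throughout.

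Let $g_i=\nabla_{a_i}u_i$ and $g=(g_1,\dots,g_n)$. The Nash equilibria are the zeros of $g$. The *Jacobian* at an equilibrium $e$ is $J=Dg(e)$. It has $d\times d$ blocks $J_{ij}$, and its diagonal blocks are symmetric and negative definite. Any matrix of this form defines a *quadratic game* on $\mathbb R^N$, with payoffs

$$q_i(x)=\tfrac12x_i^\top J_{ii}x_i+x_i^\top\sum_{j\ne i}J_{ij}x_j .$$

We write $B_\delta(e)$ for the open ball of radius $\delta$ about $e$. The letters $c$ and $C$ denote positive constants that may change from line to line but never depend on the noise level. The notation $f\asymp h$ means $ch\le f\le Ch$.

### 2.2 The Dynamic

Let $\phi(z)=1/(1+e^{-z})$, and fix a noise level $T>0$.

**Algorithm 1** (The Stochastic Response Dynamic [10]). *Given the state $a^t$:*

1. *Draw a player $i$ uniformly, and draw $y$ uniformly from $A_i$.*
2. *Compute the gain $\Delta=u_i(y,a^t_{-i})-u_i(a^t)$.*
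3. *With probability $\phi(\Delta/T)$ put $a^{t+1}=(y,a^t_{-i})$. Otherwise put $a^{t+1}=a^t$.*

Our proofs use only the bounds

$$\tfrac12\min(1,e^z)\le\phi(z)\le e^z,\qquad 1-\phi(z)\le e^{-z},\tag{1}$$

so they also apply to the Metropolis rule $\phi(z)=\min(1,e^z)$.

Let $K^T$ be the transition operator and $\mathcal L^T=K^T-I$. With $w_i=1/(n|A_i|)$,

$$\mathcal L^Tf(a)=\sum_iw_i\int_{A_i}[f(y,a_{-i})-f(a)]\;\phi\Big(\frac{u_i(y,a_{-i})-u_i(a)}{T}\Big)dy.$$

The $n$-step kernel dominates a positive multiple of Lebesgue measure on $A$. Hence there is a unique stationary distribution $P^T$.

### 2.3 Chains

An *improvement* is a change in one player's action that strictly raises his payoff. A *weak improvement* is one that does not lower it. A *chain* is a finite, possibly empty, sequence of improvements. We write $a\Rightarrow b$ if there is a chain from $a$ to $b$ in which every player moves. Let $R(a)$ be the closure of the set of endpoints of chains from $a$. Part (b) of the next lemma adapts the closure argument in [10, Theorem 1].

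**Lemma 1.** *The following hold in games in $\mathcal S$ and in quadratic games.*

*(a) If $a\Rightarrow b$, then $a'\Rightarrow b'$ for all $a'$ near $a$ and $b'$ near $b$. This remains true after a sufficiently small uniform change in the gains near the chain.*

*(b) The set $R(a)$ is closed under weak improvements.*

*(c) If $R(a)$ is the whole state space, then $a\Rightarrow b$ for every interior $b$.*

*Proof.* For (a), give player $i$ the action $a_i'$ until his first move and the action $b_i'$ from his last move onward. The finitely many strict inequalities persist.

For (b), an improvement at a limit of reachable states is also an improvement at nearby reachable states. So $R(a)$ is closed under improvements. By strict concavity, a nontrivial weak improvement is a limit of improvements along the segment joining its endpoints.

For (c), work backward from $b$, giving each player in turn a slightly worse action. This produces a state $b'$ with $b'\Rightarrow b$. By (a) the same holds for every state near $b'$, and a chain from $a$ reaches one of them. □

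## 3 The Retention Exponent

### 3.1 Definition

Consider the quadratic game of a nonsingular $J$. Let $E_i(x)\subset\mathbb R^d$ be the set of player $i$'s improvements at $x$. It is an open ellipsoid of fixed shape, centered at his best response. Its center and radius are Lipschitz and homogeneous of degree one in $x$. The noiseless counterpart of $\mathcal L^T$ is

$$\mathcal Lf(x)=\sum_iw_i\int_{E_i(x)}[f(y,x_{-i})-f(x)]\,dy .$$

The total jump rate is $\lambda(x)=\sum_iw_i|E_i(x)|$. Since $J$ is nonsingular, $\lambda(x)\asymp|x|^d$.

The *jump process* $X_0,X_1,\dots$ is the Markov process on $\mathbb R^N\setminus\{0\}$ with transition operator $Q=I+\mathcal L/\lambda$. It chooses player $i$ with probability proportional to $w_i|E_i(x)|$ and gives him a uniform action in $E_i(x)$. It is scale invariant and satisfies $|X_1|\le C|X_0|$. For continuous $f$, the value $Qf(x)$ is continuous in $(x,J)$.

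For $s\ge0$ put

$$m_k(s)=\sup_{|x|=1}\mathbb E_x|X_k|^s,\qquad\rho(s)=\lim_{k\to\infty}m_k(s)^{1/k}.$$

The limit exists by submultiplicativity. The function $\rho$ is finite, it is convex by Hölder's inequality, and $\rho(0)=1$.

**Definition 1.** *The* retention exponent *of $J$ is $\kappa(J)=\sup\{s\ge0:\rho(s)\le1\}$. For an equilibrium $e$ with nonsingular Jacobian, $\kappa(e)=\kappa(Dg(e))$.*

The exponent depends only on $J$ and the ratios of the volumes $|A_i|$. Multiplying a player's payoff by a positive constant does not change it.

A *gauge of degree $s>0$* is a continuous function on $\mathbb R^N$ that is positively homogeneous of degree $s$ and positive away from $0$. A gauge $H$ is comparable to $|x|^s$, so iteration gives

$$QH\le zH\ \text{ implies }\ \rho(s)\le z,\qquad QH\ge zH\ \text{ implies }\ \rho(s)\ge z.\tag{2}$$

### 3.2 Homogeneous Solutions

**Definition 2.** *The matrix $J$ is* controllable *if $x\Rightarrow y$ in its quadratic game for all $x\ne0$ and all $y$.*

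A controllable matrix is nonsingular, since nobody can improve at a point where $Jx=0$.

**Lemma 2.** *Let $J$ be controllable. Then $\kappa=\kappa(J)$ is finite, and $\rho(s)<1$ for $0<s<\kappa$. For each $s>0$ there are a gauge $H_s$ of degree $s$ and a constant $c>0$ such that*

$$\mathcal LH_s\le-c|x|^{s+d}\ \text{ if }s<\kappa,\qquad\mathcal LH_s=0\ \text{ if }s=\kappa,\qquad\mathcal LH_s\ge c|x|^{s+d}\ \text{ if }s>\kappa .$$

*Proof.* *Step 1: consequences of controllability.* Fix a chain from $x$. A sequence of jumps that starts near $x$, uses the same movers, and chooses nearly the same actions is again a chain. Such sequences have probability bounded below. In particular, the jump process enters every nonempty open set with positive probability. This gives a minimum principle: a continuous $F\ge0$ with $QF\le zF$ that vanishes at one nonzero point vanishes everywhere.

Now use $x\Rightarrow3x$, compactness of the unit sphere, and scale invariance. There are $m$ and $p>0$ such that, from any $x\ne0$, with probability at least $p$ every player moves within $m$ jumps and $|X_k|\ge2|x|$ for some $k\le m$. It follows that $\sum_{k\le mj}m_k(s)\ge(p2^s)^j$ for all $j$. Thus $\rho(s)>1$ when $p2^s>1$, and $\kappa<\infty$. It also follows that the first time $\tau$ by which all players have moved satisfies

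$$\Pr{}_x(\tau>mj)\le(1-p)^j.\tag{3}$$

*Step 2: if $s>0$ and $\rho=\rho(s)\ge1$, some gauge of degree $s$ satisfies $QH=\rho H$.* For $z>\rho$ define the gauge

$$F_z(x)=\sum_{k\ge0}z^{-k}\,\mathbb E_x|X_k|^s,\qquad\text{so that}\qquad F_z=|x|^s+z^{-1}QF_z .\tag{4}$$

Let $M_z\ge1$ be its maximum on the unit sphere. Then $QF_z\le z(1-1/M_z)F_z$, and (2) gives $M_z\ge z/(z-\rho)$. So $M_z\to\infty$ as $z\downarrow\rho$.

We show that the functions $F_z/M_z$ are equicontinuous on the sphere. Let $\nu_x$ be the law of the pair (mover, new action) at $x$, and suppose $|x-x'|\le\eta$. If $\eta\le|x|$, the symmetric difference of $E_i(x)$ and $E_i(x')$ has volume at most $C\eta|x|^{d-1}$. Hence, in all cases,

$$\|\nu_x-\nu_{x'}\|_{TV}\le C\eta/(|x|+\eta).$$

Let $X'_k$ start at $x'$ and copy the movers and new actions of $X_k$, whether or not they are improvements. Then $|X_k-X_k'|\le\eta$ for all $k$, and $X_k=X_k'$ for $k\ge\tau$. Put $\gamma=\min(1,s)$. By (4) and the total variation bound,

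$$|F_z(x)-F_z(x')|\le z^{-1}\mathbb E|F_z(X_1)-F_z(X_1')|+CM_z\,\eta^\gamma(|x|+\eta)^{s-\gamma}\,\mathbf 1_{x\ne x'},$$

with $C$ independent of $z$. Iterate this for $|x|=1$ and $\eta\le1$. The remainder tends to zero because $z>\rho\ge1$, and we obtain

$$|F_z(x)-F_z(x')|\le CM_z\,\eta^\gamma\sum_{k\ge0}\rho^{-k}\,\mathbb E_x\big[(|X_k|+1)^{s-\gamma};\,\tau>k\big].$$

By Hölder's inequality, the $k$th term is at most

$$C\rho^{-k}(1+m_k(s))^{1-\gamma/s}\Pr{}_x(\tau>k)^{\gamma/s}.$$

Since $1+m_k(s)=\rho^ke^{o(k)}$, the series is uniformly bounded by (3). This proves equicontinuity.

By the Arzelà–Ascoli theorem, $F_z/M_z$ converges along a sequence $z\downarrow\rho$ to a continuous homogeneous $H\ge0$ whose maximum on the sphere is $1$. Equation (4) gives $QH=\rho H$. The minimum principle shows that $H$ is a gauge.

*Step 3: the equation $\rho(s)=1$ has at most one positive root.* Suppose $s_1<s_2$ are positive roots, with gauges $H^{(1)}$ and $H^{(2)}$ from Step 2. By Jensen's inequality, $F=(H^{(2)})^{s_1/s_2}$ satisfies $QF\le F$. Let $b$ be the minimum of $F/H^{(1)}$ on the sphere. The minimum principle applied to $F-bH^{(1)}$ gives $F=bH^{(1)}$, so $QF=F$.

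Equality in Jensen's inequality now forces $H^{(2)}(X_1)=H^{(2)}(x)$ almost surely, for every $x\neq0$. This is impossible, since the process started at $x$ enters every neighborhood of $2x$ with positive probability.

*Step 4: conclusion.* We have $\rho>1$ on $(\kappa,\infty)$. If $\kappa>0$, convexity gives $\rho\le1$ on $[0,\kappa]$ and $\rho(\kappa)=1$. Step 3 then gives $\rho<1$ on $(0,\kappa)$. For $s\ge\kappa$ take $H_s$ from Step 2. For $s<\kappa$ take the function in (4) with $z=1$, which satisfies $QH_s-H_s=-|x|^s$. The inequalities follow from $\mathcal L=\lambda(Q-I)$ and $\lambda\asymp|x|^d$. □

For controllable $J$, then, $\kappa>0$ exactly when some moment of the jump process decays exponentially. We call such an equilibrium *stable*. Stability should not be taken for granted: Dindoš and Mezzetti [6] give a game in which noiseless better replies fail to converge to the unique equilibrium.

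The lemma and (2) also give a way to bound the exponent. A gauge of degree $s$ with $\mathcal LH\le0$ proves $\kappa\ge s$, and one with $\mathcal LH\ge0$ proves $\kappa\le s$.

## 4 Why the Exponent Measures Retention

Fix a game in $\mathcal S$ and an equilibrium $e$ with controllable Jacobian. Translate so that $e=0$, and write $\kappa=\kappa(e)$.

The intuition is as follows. At distance $\sqrt T$ from $e$, payoff differences are comparable to the noise, and a candidate is accepted about once in $T^{-d/2}$ periods. Farther out, play resembles the jump process. If $\kappa>0$, then $H_\kappa(X_k)$ is a martingale, so an excursion from distance $\sqrt T$ reaches a fixed distance with probability about $T^{\kappa/2}$. A visit to $e$ should therefore last about $T^{-(\kappa+d)/2}$ periods. The next two lemmas prove this.

**Lemma 3.** *Let $H$ be a gauge of degree $s$. There is $\delta_0>0$ such that, for $\sqrt T\le|x|\le\delta_0$,*

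$$|\mathcal L^TH(x)-\mathcal LH(x)|\le C|x|^{s+d}\Big(|x|^{1/2}+(\sqrt T/|x|)^{1/2}\Big).\tag{5}$$

*For each fixed $\Lambda$, we also have $|\mathcal L^TH(x)|\le CT^{(s+d)/2}$ when $|x|\le\Lambda\sqrt T$.*

*Proof.* Fix a player $i$ and a number $t\ge|x|$. Let $\Delta(y)$ and $\Delta_0(y)$ be his gains from moving to $y$ in the true game and in the quadratic game. Strong concavity gives

$$\Delta(y)\le C|x|\,|y-x_i|-c|y-x_i|^2,$$

and the same holds for $\Delta_0$. So there is a constant $M$ such that both gains are at most $-c|y|^2$ when $|y|\ge Mt$. These candidates contribute nothing to $\mathcal LH$. By (1), their contribution to $\mathcal L^TH$ is bounded in absolute value by

$$C\int_{\mathbb R^d}|y|^se^{-c|y|^2/T}dy\le CT^{(s+d)/2}.\tag{6}$$

For $|y|\le Mt$ we have $|H(y,x_{-i})-H(x)|\le Ct^s$. Taking $t=\Lambda\sqrt T$ proves the last assertion.

For (5), take $t=|x|$. The bound (6) is within the allowed error because $s+d\ge1$. If $\delta_0$ is small, the ball $|y|\le Mt$ lies in $A_i$, and Taylor's theorem gives $|\Delta-\Delta_0|\le C_1t^3$ on it. Put $b=C_1t+\sqrt T/t$.

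If $|\Delta_0(y)|>bt^2$, then $\Delta(y)$ has the same sign as $\Delta_0(y)$, and $|\Delta(y)|\ge t\sqrt T$. By (1),

$$|\phi(\Delta/T)-\mathbf 1_{\Delta_0>0}|\le e^{-t/\sqrt T}\le\sqrt T/t .$$

The remaining candidates lie between two concentric ellipsoids of the same shape, whose radii are $O(t)$ and whose squared radii differ by at most $Cbt^2$. They occupy volume at most $C\sqrt b\,t^d$. Adding the contributions proves (5). □

**Lemma 4.** *(a) Let $\sigma>0$ and $\sigma\ge\kappa$. For each small $\delta$ and all sufficiently small $T$, there are functions $V_T:A\to[0,C]$, nonincreasing in $T$, with*

$$\mathcal L^TV_T\ge cT^{(\sigma+d)/2}\quad\text{on }B_\delta(e).$$

*(b) Let $\kappa>0$. For each small $\delta$ and all sufficiently small $T$, there are functions $U_T:A\to[0,1]$, nondecreasing in $T$ and equal to $1$ outside $B_\delta(e)$, with*

$$\mathcal L^TU_T\le CT^{(\kappa+d)/2}\,\mathbf 1_{B_\delta(e)}\quad\text{on }A.$$

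*Moreover, $U_T(a)\to0$ as $a\to e$, uniformly in $T$.*

*Proof.* Suppose first that $\kappa>0$. Put $\gamma=\min(1/4,\kappa/2)$. Multiply $H_{\kappa+\gamma}$ by a small constant so that $H_{\kappa+\gamma}\le H_\kappa/4$ on $A$. Define

$$W^\pm=H_\kappa\pm\big(H_{\kappa+\gamma}-T^{\gamma/2}H_{\kappa-\gamma}\big).$$

With $\theta=\sqrt T/|x|$, Lemma 2 gives

$$\pm\mathcal LW^\pm\ge c|x|^{\kappa+d}(|x|^\gamma+\theta^\gamma).$$

By (5), replacing $\mathcal L$ with $\mathcal L^T$ costs at most $C|x|^{\kappa+d}(|x|^{1/2}+\theta^{1/2})$. Since $\gamma<1/2$, for $\Lambda$ large and $\delta$ small we obtain

$$\pm\mathcal L^TW^\pm\ge c|x|^{\kappa+d}\theta^\gamma\ge cT^{(\kappa+d)/2}\qquad\text{for }\Lambda\sqrt T\le|x|\le\delta.\tag{7}$$

To prove (b), note that $W^-\ge H_\kappa/2$ on $A$. Put $v=\frac12\min_{|x|=\delta}H_\kappa(x)$ and $U_T=\min(W^-/v,1)$. Then $U_T=1$ outside $B_\delta(e)$. Where $U_T=1$ we have $\mathcal L^TU_T\le0$. Elsewhere $\mathcal L^TU_T\le\mathcal L^TW^-/v$. This is negative in the region covered by (7), and Lemma 3 bounds it by $CT^{(\kappa+d)/2}$ for $|x|\le\Lambda\sqrt T$. The remaining properties follow from the formula for $W^-$.

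To prove (a), put $W=W^+$ if $\sigma=\kappa$, and $W=H_\sigma$ if $\sigma>\kappa\ge0$. In both cases $W$ is nonincreasing in $T$. By (7) in the first case and (5) in the second, the following hold for $\Lambda$ large and $\delta$ small:

- $W\le2H_\sigma$ on $A$;
- $W\ge H_\sigma/2$ for $|x|\ge\Lambda\sqrt T$;
- $\mathcal L^TW\ge cT^{(\sigma+d)/2}$ for $\Lambda\sqrt T\le|x|\le\delta$.

Choose $\ell$ so that $W<\ell T^{\sigma/2}$ for $|x|\le\Lambda\sqrt T$. Then choose $\Lambda'\ge\Lambda$ so that $W\ge2\ell T^{\sigma/2}$ for $|x|\ge\Lambda'\sqrt T$. Set $V_T=\max(W-\ell T^{\sigma/2},0)$.

At a point of $B_\delta(e)$ where $V_T>0$, we have $\mathcal L^TV_T\ge\mathcal L^TW\ge cT^{(\sigma+d)/2}$. At a point where $V_T=0$, we have $|x|\le\Lambda'\sqrt T$. With probability at least $cT^{d/2}$, player 1 draws a candidate with $\Lambda'\sqrt T\le|y|\le2\Lambda'\sqrt T$. It costs him at most $CT$, so he accepts it with probability at least $c$. The new state has $V_T\ge\ell T^{\sigma/2}$. Since $V_T\ge0$ everywhere, the required bound holds here too. □

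We record two consequences. Let the step from $a^t$ to $a^{t+1}$ use noise $T_t$, where $T_t$ is nonincreasing, possibly constant, and $T_{t_0}$ is small. Start in $B_\delta(e)$ at time $t_0$, and let $\zeta$ be the exit time from this ball. Optional stopping and the monotonicity in $T$ give, under the hypotheses of (a) and (b) respectively,

$$\mathbb E\sum_{t_0\le t<\zeta}T_t^{(\sigma+d)/2}\le C,\tag{8}$$

$$\Pr(\zeta\le t_1)\le U_{T_{t_0}}(a^{t_0})+C\sum_{t_0\le t<t_1}T_t^{(\kappa+d)/2}.\tag{9}$$

In particular, at constant noise the mean exit time starting from a stable equilibrium is $\asymp T^{-(\kappa+d)/2}$.

## 5 The Main Result

### 5.1 Full Connectedness

The following condition strengthens the Nash connectedness of [10].

**Definition 3.** *A game in $\mathcal S$ is* fully connected *if every equilibrium has a controllable Jacobian, and $a\Rightarrow e$ for every non-equilibrium state $a$ and every equilibrium $e$.*

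Such a game has finitely many equilibria, since its Jacobians are nonsingular. We now show that the condition is generic when $d\ge2$. The reason is that a player with several coordinates can slide along his indifference surface, and the slides of different players do not commute. We use two standard facts.

- *The Chow–Rashevskii theorem* [1]. If a family of smooth vector fields on a connected manifold, together with its iterated brackets, spans every tangent space, then any two points are joined by finitely many arcs of integral curves of the family, run in either direction. In particular, one-parameter subgroups generate a connected Lie group if their generators generate its Lie algebra.
- *The parametric form of Sard's theorem.* Let $F(p,h)\in\mathbb R^k$ be smooth on an open set, with surjective derivative in the finite-dimensional parameter $h$. If $p$ has fewer than $k$ coordinates, then for almost every $h$ the equation $F(p,h)=0$ has no solution.

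**Lemma 5.** *Let $d\ge2$, and fix the diagonal blocks of $J$. Then $J$ is controllable for a dense set of off-diagonal blocks.*

*Proof.* After a linear change of each player's coordinates, $J=-I+B$, where $B$ has zero diagonal blocks. For an orthogonal $d\times d$ matrix $O$, consider the linear map of $\mathbb R^N$ that replaces $x_i$ by

$$(Bx)_i+O\big(x_i-(Bx)_i\big).$$

It leaves $q_i$ unchanged, and its inverse is obtained by using $O^{-1}$. Let $\Gamma$ be the group generated by these maps. By Lemma 1(b), $R(x)\supset\Gamma x$. The group $SL_N(\mathbb R)$ is transitive on nonzero vectors. So, by Lemma 1(c), it suffices to show that $\Gamma\supset SL_N(\mathbb R)$.

For a skew $d\times d$ matrix $\Omega$, let $\Omega^{(i)}$ have $\Omega$ in block $(i,i)$ and zeros elsewhere. The traceless matrix $Y_i=\Omega^{(i)}(I-B)$ generates a one-parameter subgroup of $\Gamma$. Let $\mathfrak g(B)$ be the Lie algebra generated by all $\Gamma$-conjugates of such matrices. We need $\mathfrak g(B)=\mathfrak{sl}_N$. This algebra is spanned by iterated brackets of conjugates, each of which is polynomial in $B$. If equality holds for one $B$, it therefore holds outside a proper algebraic set.

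Write $\mathsf E$ for matrix units. Take $B=\epsilon B^0$, where $B^0_{ij}=\mathsf E_{11}$ and $B^0_{ji}=\mathsf E_{22}$ for $i<j$. Let $\mathfrak g_0$ consist of the limits, as $\epsilon\downarrow0$, of convergent families $Y(\epsilon)\in\mathfrak g(\epsilon B^0)$. It is a Lie algebra. It is invariant under conjugation by block-diagonal orthogonal matrices, since these are limits of elements of $\Gamma$.

With $\Omega=\mathsf E_{12}-\mathsf E_{21}$ and $i<j$,

$$\epsilon^{-1}[Y_i,Y_j]\ \longrightarrow\ -\Omega^{(i)}B^0\Omega^{(j)}+\Omega^{(j)}B^0\Omega^{(i)}=\mathsf E_{(i,2),(j,2)}-\mathsf E_{(j,1),(i,1)} .$$

Changing the sign of coordinate $(i,2)$ reverses only the first term. So both matrix units belong to $\mathfrak g_0$. Permuting coordinates within blocks gives every matrix unit outside the diagonal blocks, and these generate $\mathfrak{sl}_N$. Hence $\mathfrak g_0=\mathfrak{sl}_N$. Families that converge to a basis are independent for small $\epsilon$, so $\mathfrak g(\epsilon B^0)=\mathfrak{sl}_N$ for small $\epsilon>0$. □

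**Theorem 1.** *The fully connected games are open in $\mathcal S$. If $d\ge2$, they are also dense.*

*Proof.* *Openness.* Let $J$ be controllable. By Lemma 1(a) and compactness, the relations

$$x\Rightarrow y\qquad\text{for all }|x|=1,\ |y|\le2\tag{10}$$

persist in any game whose gains are uniformly close, on a large fixed ball, to those of the quadratic game. By scaling and transitivity, matrices near $J$ are controllable.

Now let $u$ be fully connected. A nearby game $u'$ has one equilibrium $e'$ near each equilibrium $e$ of $u$, and no others. Its Jacobians are controllable. By Taylor's theorem, there is a small $t_0$ such that (10) holds in the rescaled games $x\mapsto t^{-2}u'(e'+tx)$ for all $0<t\le t_0$ and all $u'$ near $u$. Thus every state with $0<|a-e'|\le t_0$ leads to a state at distance $t_0$ from $e'$.

It follows that every non-equilibrium state of $u'$ belongs to, or leads to, the compact set $A\setminus\bigcup_eB_{t_0/2}(e)$. By Lemma 1(a) and compactness, every state in that set leads to every equilibrium of $u'$ when $u'$ is close enough to $u$.

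*Density, Step 1: the Jacobians.* Approximate the game by a $C^\infty$ game. By Sard's theorem, adding small terms linear in own action makes all equilibrium Jacobians nonsingular. Near each equilibrium $e$, add to $u_i$ the function

$$\chi(a)\sum_{j\ne i}(a_i-e_i)^\top M_{ij}(a_j-e_j),\tag{11}$$

where $\chi$ is a smooth cutoff supported near $e$ and equal to $1$ on a neighborhood of $e$. This adds $M_{ij}$ to $J_{ij}$, and for small $M$ it creates no new equilibria. By Lemma 5 we can make every Jacobian controllable. That property survives further small perturbations.

*Step 2: brackets.* Add to each $u_i$ a term $a_i\cdot h_i(a_{-i})$, where $h_i$ is a polynomial map of degree at most $N+2$. Let $\mathcal O$ be the set of interior states at which nobody is best responding. It is obtained from the interior of $A$ by removing $n$ closed submanifolds of codimension $d\ge2$. So it is open, dense and connected. Let $\mathcal F$ be the family of smooth vector fields on $\mathcal O$ that move a single player and keep his payoff constant. We claim that, for almost every small $h$, the fields in $\mathcal F$ and their brackets span every tangent space.

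Suppose a covector $\xi\ne0$ annihilates all of them at $p\in\mathcal O$. Choose $i$ with $\xi_i\ne0$, and any $j\ne i$. Number these players' coordinates so that $\partial_{i1}u_i(p)$ and $\partial_{j1}u_j(p)$ are nonzero. Since $\xi_i$ is a multiple of $g_i(p)$, we have $\xi_{i1}\ne0$. For $l=i,j$, define near $p$

$$f_l=\partial_{l2}u_l/\partial_{l1}u_l,\qquad Z_l=\partial_{l2}-f_l\,\partial_{l1}.$$

These fields agree near $p$ with members of $\mathcal F$. By induction, $(\operatorname{ad}Z_j)^kZ_i=\alpha_k\partial_{i1}+\beta_k\partial_{j1}$ for $k\ge1$, where

$$\alpha_k=-Z_j^kf_i,\qquad\beta_1=Z_if_j,\qquad\beta_{k+1}=Z_j\beta_k+\alpha_k\partial_{i1}f_j+\beta_k\partial_{j1}f_j .$$

In particular, $\beta_k$ involves derivatives of $f_i$ only up to order $k-1$. With $\mu=\xi_{j1}/\xi_{i1}$, we have

$$\alpha_k(p)+\mu\beta_k(p)=0,\qquad k=1,\dots,N+2.\tag{12}$$

Adding $t\,a_{i2}(a_{j2}-p_{j2})^k$ to $u_i$ adds $t(a_{j2}-p_{j2})^k/\partial_{i1}u_i$ to $f_i$. It leaves the first $k-1$ expressions in (12) unchanged and changes the $k$th by $-t\,k!/\partial_{i1}u_i(p)$. So the left side of (12) has surjective derivative in $h$. There are $N+2$ equations and only $N+1$ unknowns $(p,\mu)$. For almost every $h$ there is no solution, for any of the finitely many choices of players and numberings. This proves the claim.

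The same argument, using the perturbations $a_{j1}(a_{i1}-p_{i1})^k$ of $u_j$, shows that for almost every $h$ and all $i\ne j$,

$$\text{the functions }\ \partial_{i1}^k\partial_{j1}u_j,\quad k=1,\dots,N+1,\ \text{ have no common interior zero.}\tag{13}$$

Fix a small $h$ with both properties. Each arc of an integral curve of $\mathcal F$ is a weak improvement. The Chow–Rashevskii theorem and Lemma 1(b) give $R(a)=A$ for every $a\in\mathcal O$.

*Step 3: entering $\mathcal O$.* Let $a$ be any non-equilibrium state. Among the endpoints of chains from $a$, choose one at which the set $S$ of players who are not best responding is as large as possible. Then $S$ is nonempty. Short moves toward best responses bring all boundary actions into the interior without removing anyone from $S$. So we may take the endpoint to be interior.

Suppose $j\notin S$, and choose $i\in S$. Player $i$ has a nonempty open set of small improvements that remove nobody from $S$. By maximality, $g_j$ vanishes at all the resulting states. This contradicts (13). So the endpoint lies in $\mathcal O$, and $R(a)=A$. Since equilibria are interior, Lemma 1(c) completes the proof. □

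### 5.2 Main Theorem

For a fully connected game, let $\kappa^*$ be the largest retention exponent, and let $\mathcal E^*$ be the set of equilibria that attain it. Put $D_\delta=A\setminus\bigcup_eB_\delta(e)$, where the union is over all equilibria.

**Lemma 6.** *Consider a fully connected game, and fix $\delta,\eta>0$. There are $m$ and $p>0$ such that, from any state in $D_\delta$ and for any equilibrium $e$, the state after $m$ steps lies in $B_\eta(e)$ with probability at least $p$, whatever noise levels are used. If $\delta$ is small, no single step leads from one ball $B_\delta(e)$ to another.*

*Proof.* Every improvement is accepted with probability at least $1/2$. So the dynamic follows a given chain approximately, from any nearby starting point, with probability bounded below independently of the noise. By compactness, finitely many chains suffice for all of $D_\delta$ and all $e$. We can give them a common length, since an improvement splits into two if the player first takes a short step in the same direction.

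For the last assertion, best responses are unique, so distinct equilibria differ in the actions of at least two players. □

**Theorem 2.** *Let the game be fully connected, and suppose $\kappa^*>0$. Fix $0<\sigma<\kappa^*$. For every sufficiently small $\delta$, as $T\to0$,*

$$P^T(B_\delta(e))\asymp T^{(\kappa^*-\kappa(e))/2}\qquad\text{if }\kappa(e)>0,$$

$$P^T(B_\delta(e))\le CT^{(\kappa^*-\sigma)/2}\qquad\text{if }\kappa(e)=0,$$

$$P^T(D_\delta)\asymp T^{(\kappa^*+d)/2}.$$

*Consequently, every weak limit point of $P^T$ as $T\to0$ has support exactly $\mathcal E^*$.*

*Proof.* Fix an equilibrium $e$, and write $B=B_\delta(e)$. Put $s=\kappa(e)$ if this is positive, and $s=\sigma$ otherwise. We compare $P^T(B)$ with $P^T(D_\delta)$.

By (8), the mean exit time from $B$ is at most $CT^{-(s+d)/2}$ from every starting point. Run the dynamic in stationarity, and decompose according to the most recent entry into $B$. By Lemma 6, every entry is from $D_\delta$. Hence

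$$P^T(B)=\sum_{k\ge1}\Pr(a^0\in D_\delta,\ a^1,\dots,a^k\in B)\le CT^{-(s+d)/2}P^T(D_\delta).\tag{14}$$

Now suppose $\kappa(e)>0$. By Lemma 4(b), the function

$$\Xi=CT^{(s+d)/2}\mathbf 1_B-\mathcal L^TU_T$$

is nonnegative. By stationarity, its integral against $P^T$ is $CT^{(s+d)/2}P^T(B)$. Choose $\eta$ so that $U_T\le1/2$ on $B_\eta(e)$ for all small $T$, and take $m$ and $p$ from Lemma 6. Since $U_T=1$ on $D_\delta$,

$$\sum_{j=0}^{m-1}(K^T)^j\,\Xi\ \ge\ U_T-(K^T)^mU_T\ \ge\ p/2\qquad\text{on }D_\delta .$$

The left side is nonnegative everywhere. Integrating it against $P^T$ gives

$$mCT^{(s+d)/2}P^T(B)\ge\tfrac p2\,P^T(D_\delta).\tag{15}$$

By (14) and (15), $P^T(B_\delta(e))\asymp T^{-(\kappa(e)+d)/2}P^T(D_\delta)$ for every stable equilibrium. The masses of $D_\delta$ and the finitely many balls sum to one, and the balls around $\mathcal E^*$ dominate the sum. Therefore $P^T(D_\delta)\asymp T^{(\kappa^*+d)/2}$. Substituting this back gives the other two estimates.

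Since $\delta$ can be arbitrarily small, every weak limit point is carried by $\mathcal E^*$. The first estimate shows that it gives positive mass to each member of $\mathcal E^*$. □

## 6 Annealing

In computation, one lowers the noise while the dynamic runs. Let the step from $a^t$ to $a^{t+1}$ use noise $T_t>0$, where $T_t$ is a deterministic nonincreasing sequence tending to zero. The initial state is arbitrary.

**Theorem 3.** *Let the game be fully connected, with $\kappa^*>0$. Let $0<\sigma<\kappa^*$ satisfy $\sigma\ge\kappa(e)$ for every equilibrium $e\notin\mathcal E^*$.*

*(a) If $\sum_tT_t^{(\sigma+d)/2}=\infty$, then the distance from $a^t$ to $\mathcal E^*$ tends to zero in probability.*

*(b) If in addition $\sum_tT_t^{(\kappa^*+d)/2}<\infty$, then $a^t$ converges almost surely to a point of $\mathcal E^*$.*

*(c) If $\kappa(e)>0$ and $\sum_tT_t^{(\kappa(e)+d)/2}<\infty$, then for each $\delta>0$ there is positive probability that $a^t\in B_\delta(e)$ for all large $t$.*

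*Proof.* Fix a small $\delta$ and any $\epsilon>0$. Choose $\eta<\delta$ so that, for each $e\in\mathcal E^*$, the function $U_T$ of Lemma 4(b) is at most $\epsilon$ on $B_\eta(e)$. Let $B^*$ be the union of these balls $B_\eta(e)$. Give step $t$ the weight $T_t^{(\sigma+d)/2}$.

From any state at any sufficiently late time, the expected weight accumulated before entering $B^*$ is at most a constant $C_\eta$. Indeed, by (8), the dynamic passes from a ball $B_\eta(e)$ with $e\notin\mathcal E^*$ to $D_\eta$ after bounded expected weight. By Lemma 6, it then enters $B^*$ within $m$ steps with probability at least $p$. The expected number of such attempts is at most $1/p$.

For (a), put $L=C_\eta/\epsilon$. Given a large $t$, let $t'$ be the last time such that steps $t',\dots,t-1$ have total weight at least $L$. This weight is at most $L+1$, and $t'\to\infty$ as $t\to\infty$. By Markov's inequality, the dynamic visits $B^*$ between $t'$ and $t$ with probability at least $1-\epsilon$. By (9), the probability that it then leaves the corresponding ball of radius $\delta$ by time $t$ is at most

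$$\epsilon+C\sum_{k=t'}^{t-1}T_k^{(\kappa^*+d)/2}\le\epsilon+C(L+1)\,T_{t'}^{(\kappa^*-\sigma)/2}.$$

The last term tends to zero. Since $\epsilon$ and $\delta$ are arbitrarily small, (a) follows.

For (b), the dynamic almost surely visits $B^*$ after any given time $t'$. By (9), it then stays in a single ball $B_\delta(e)$ forever with probability at least $1-\epsilon-C\sum_{k\ge t'}T_k^{(\kappa^*+d)/2}$. Let $t'\to\infty$, then $\epsilon\to0$, and finally $\delta\to0$ along a sequence.

For (c), we may take $\delta$ small. At any time $t_0\ge n$, the state has positive probability of lying in any given neighborhood of $e$. If that neighborhood is small and $t_0$ is large, the right side of (9) is at most $1/2$ for all $t_1$. □

Suppose the largest exponent outside $\mathcal E^*$ is $\kappa'>0$. Parts (a) and (c) show that annealing finds $\mathcal E^*$ in probability if and only if

$$\sum_tT_t^{(\kappa'+d)/2}=\infty .$$

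For $T_t=(t+1)^{-\alpha}$ with $\alpha>0$, this says $\alpha\le2/(\kappa'+d)$. Convergence is almost sure if also $\alpha>2/(\kappa^*+d)$. Under a geometric schedule, by contrast, every stable equilibrium captures the simulation with positive probability.

## 7 Games Near a Potential Game

A function $\Phi$ is an exact potential if $u_i-\Phi$ does not depend on $a_i$, for every $i$. The equilibria are then the critical points of $\Phi$, and the Jacobian is its Hessian. The stationary density is proportional to $e^{\Phi/T}$ [10], so only global maxima of $\Phi$ survive as $T\to0$. We now see what happens after a perturbation.

**Lemma 7.** *Let $S$ be a symmetric negative definite $N\times N$ matrix. There are $c,\epsilon_0>0$ such that $\kappa(J)\ge c/\epsilon$ whenever $\|J-S\|\le\epsilon\le\epsilon_0$.*

*Proof.* Put $\psi(x)=-x^\top Sx$. In the quadratic game of $S$, every improvement strictly lowers $\psi$. By continuity and compactness of the sphere, there is $c_0>0$ such that $Q\psi\le(1-c_0)\psi$ for all $J$ near $S$.

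Along a jump for $J$ from $x$, the gains in the two quadratic games differ by at most $C\epsilon|x|^2$. So $\psi(X_1)\le(1+C\epsilon)\psi(x)$. For $b\ge1$ it follows that

$$Q\psi^b\le(1+C\epsilon)^{b-1}(1-c_0)\,\psi^b .$$

The factor on the right is at most $1$ when $b=1+c_0/(C\epsilon)$. By (2), $\kappa(J)\ge2b$. □

Thus an equilibrium has a large exponent if, to second order, it is close to a nondegenerate local maximum of a potential. The height of that maximum plays no part. The lemma also verifies the hypothesis $\kappa^*>0$ when interactions at some equilibrium are sufficiently weak, since one can take $S$ block diagonal.

**Theorem 4.** *Let $d\ge2$. Let $u\in\mathcal S$ have an exact potential $\Phi$ with nondegenerate critical points. Let $e$ be any local maximum of $\Phi$, and let $\delta>0$. Every neighborhood of $u$ contains a nonempty open set of games in which $P^T$ converges weakly, as $T\to0$, to the point mass at an equilibrium in $B_\delta(e)$.*

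*Proof.* Apply small perturbations of the form (11) at every equilibrium other than $e$. By Lemma 5, this gives a game $\tilde u$, arbitrarily close to $u$ and with the same equilibria, in which all Jacobians except the one at $e$ are controllable. The Jacobian at $e$ is still symmetric and negative definite.

The exponents of the other equilibria are finite by Lemma 2. Choose $s>0$ larger than all of them. At each of these equilibria, the gauge $H_s$ satisfies $QH_s\ge zH_s$ for some $z>1$. After decreasing $z>1$ slightly, the same inequality holds for all nearby Jacobians. By (2) and convexity of $\rho$, the corresponding equilibria of all games near $\tilde u$ have exponent at most $s$.

By Lemma 7, in all games near $\tilde u$ the equilibrium near $e$ has exponent greater than $s$. By Theorem 1, the fully connected games in a small open neighborhood of $\tilde u$ form a nonempty open set. In each of them, $\mathcal E^*$ consists of the equilibrium near $e$ alone. Theorem 2 completes the proof. □

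For an example, take two players with $A_i=[-1,1]^2$ and the common payoff

$$\Phi(a)=-\tfrac12|a_1|^2-\tfrac12|a_2|^2-\tfrac34\cos z+\tfrac1{10}z,\qquad z=a_{11}+a_{21}.$$

This game belongs to $\mathcal S$. Its equilibria are $a_1=a_2=(z/2,0)$, where $z$ is one of the three simple roots of $\frac34\sin z-\frac z2+\frac1{10}=0$. The largest root gives the global maximum of $\Phi$, which the dynamic selects. The smallest root gives a local maximum that is worse for both players. By Theorem 4, there are open sets of games, arbitrarily close to this one in any finite number of derivatives, in which the dynamic selects the worse equilibrium.

The order of limits matters here. The perturbation is fixed first and the noise then vanishes. For a very small perturbation, the noise may have to be very small before the exponents govern the outcome.

## 8 Conclusion

We have identified the equilibria selected by the stochastic response dynamic in fully connected games that have a stable equilibrium. Full connectedness is generic among smooth games with strongly concave own payoffs, interior best responses, and a common action dimension $d\ge2$. In these games the selection is made by one number computed at each equilibrium. The same numbers determine the stationary masses of the stable equilibria, the time needed to leave them, and the schedules under which annealing succeeds. Potential maximization describes the compatible case, but it need not survive a perturbation of that case.

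Some cases are not settled here. Theorems 2 and 3 allow $d=1$, but we have proved genericity only for $d\ge2$. With unequal action dimensions the players move on different time scales near equilibrium, and our local analysis does not apply. We have not treated games in which every exponent is zero. When several equilibria share the largest exponent, we have shown that each keeps positive mass, but we have not determined their shares.
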